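# Polynomial-Time Automatizability in PAC-Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba showed that short proofs in polynomial calculus with resolution (PCR), and hence in resolution, can be detected in time $N^{O(\log N)}$ from randomly masked examples of a distribution with a *bias gap*. The examples shrink the proof to logarithmic degree, and the algorithm searches through all monomials of that degree. We ask whether this search is necessary, and find that the answer depends on the setting:

- Resolution, and $k$-DNF resolution for every fixed $k$, is PAC-automatizable in *polynomial* time over all *balanced* distributions. These include the result of adding any constant rate of attribute noise to an arbitrary distribution.
- For PCR over bias gap distributions, time $N^{\Omega(\log N/(\log\log N)^2)}$ is necessary if learning with errors requires exponential time. So in its full generality, Juba's theorem is nearly optimal.
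- Under the same assumption, cutting planes requires time $2^{N^{\Omega(1)}}$ over bias gap distributions.

The first result rests on an algorithm that uses no examples. In time $2^{O(d)}\mathrm{poly}(|\varphi|/\epsilon)$, it distinguishes CNFs $\varphi$ with a resolution refutation of width $d$ from CNFs that some Santha–Vazirani source satisfies with probability $\epsilon$. It learns a circuit representing the derivable clauses, and two self-correction steps keep the learning errors from accumulating.

## 1 Introduction

Suppose that we hold a query formula $\varphi$ and a sample from an unknown distribution $D$ on $\{0,1\}^n$, from which many entries have been deleted. We are promised that either $\varphi$ is true with noticeable probability under $D$, or $\varphi$ has a short refutation, possibly using premises that can be seen to hold on most of the sample. We must decide which. A proof system for which this can be done efficiently is *PAC-automatizable* [19, 20].

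Juba [20] showed that PCR is PAC-automatizable in quasipolynomial time when entries are deleted independently and $D$ has a bias gap. A partial example then acts as a random restriction, and leaves a proof of size $N$ with degree $O(\log N)$. It does not say *which* of the $n^{O(\log N)}$ monomials of that degree occur in the proof, so the algorithm considers all of them. Our question is whether this cost is inherent: *once the proof is known to be narrow, must we still pay for every place where it might be?*

### 1.1 Motivation and context

The classical evidence suggests that we must. Refutations of width $d$ are found in time $n^{O(d)}$ by listing the derivable clauses [8]. Berkholz [9] proved unconditionally that deciding whether one exists takes time $n^{\Omega(d)}$, and some formulas refutable in width $d$ need $n^{\Omega(d)}$ clauses [6]. Finding short resolution refutations in general is NP-hard [7].

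These results concern finding a proof or measuring its complexity. PAC-automatizability, like the *weak* automatizability of Atserias and Bonet [4], only asks us to separate refutable formulas from satisfiable ones. It also promises more in the satisfiable case, since the solutions carry noticeable weight under a restricted kind of distribution. We show that this promise can remove the dimension from the base of the exponent, replacing $n^{O(d)}$ by $2^{O(d)}\mathrm{poly}(n)$.

### 1.2 Setting and results

A distribution is *$\beta$-balanced* if each attribute takes each value with probability at least $\beta$, whatever the values of the others. This is a bias gap of full width in which no attribute is implied by others. Flipping the bits of an *arbitrary* distribution independently with probability $\beta$ gives such a distribution. Markov random fields with bounded total interaction at each site are also balanced. Throughout, $\beta$ is a constant, and $N$ bounds the number of variables, the length of the query and the size of the refutation.

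#### 1.2.1 Statement and discussion of results

**Theorem 1 (Positive result, cf. Theorem 16)** *For every fixed $k$, $k$-DNF resolution is PAC-automatizable in polynomial time over balanced distributions, for every masking process that hides positions independently of the example.*

The bound of [20] for resolution on these distributions is $n^{O(\log N)}$, and $k$-DNF resolution was left open there. Our algorithm uses $O(\gamma^{-2}\log\frac1\delta)$ examples for accuracy $\gamma$ and confidence $1-\delta$. It needs them only to supply premises. The rest is done by the following algorithm.

**Theorem 2 (Narrow refutations, cf. Theorem 15)** *In randomized time $2^{O(d)}\mathrm{poly}(|\varphi|/\epsilon)$, one can distinguish a CNF $\varphi$ that has a resolution refutation of width $d$ from one that is satisfied with probability at least $\epsilon$ by some $\beta$-Santha–Vazirani source.*

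The algorithm has no access to the source, and the length of the refutation is unrestricted. The promise of a narrow refutation is essential. Take a 3-CNF and replace each variable by the majority of $O(\log n)$ new ones. If the 3-CNF is satisfiable, a noisy copy of a solution satisfies the new formula with probability at least $1/2$. So distinguishing the second case of Theorem 2 from mere unsatisfiability is NP-hard.

No comparable improvement is possible for the full theorem of [20].

**Theorem 3 (Negative result for PCR, cf. Theorem 22)** *If learning with errors (LWE) requires exponential time, then PCR is not PAC-automatizable in time $N^{o(\log N/(\log\log N)^2)}$ for bias gap distributions masked completely at random. Over $\mathbb F_2$, this holds for affine distributions.*

The same method gives a negative answer to Juba's question about cutting planes.

**Theorem 4 (Negative result for cutting planes, cf. Theorem 21)** *Under the same assumption, cutting planes is not PAC-automatizable in time $2^{N^{o(1)}}$ for bias gap distributions masked completely at random.*

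Theorems 1 and 3 differ in both the proof system and the class of distributions. We do not settle the intermediate cases; see Section 5.

**Relationship to other work.** Atserias, Fichte and Thurley [5] showed that clause learning with random restarts behaves as though it had derived the clauses of a narrow refutation, without necessarily deriving them. Our algorithm has a similar property, but their bound is $n^{O(d)}$. In the smoothed refutation problem of Guruswami, Kothari and Manohar [13], noise is applied to the formula. Our formulas are worst-case, and the noise is in the solutions. LWE was previously used against automating $\mathsf{TC}^0$-Frege by Arteche, Carenini and Gray [3]. That result, like the Frege lower bounds of [20], goes through the failure of feasible interpolation. In our negative results, the secret is instead the refutation itself.

### 1.3 Technical overview

#### 1.3.1 Overview of the positive results, Theorems 15 and 16

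A random restriction of constant density falsifies a given clause of width $d$ with probability $2^{-O(d)}$, regardless of $n$. We therefore represent a set of clauses by a circuit $h$ that flags the restrictions falsifying one of them. A round of resolution is easy to express: flag $\sigma$ if, for some variable, both ways of setting it in $\sigma$ are flagged. Iterating this would blow up the circuit. So after each round we *learn* a small approximation to the new function, using membership queries. Relearning a circuit at each level of a recursion is familiar from Impagliazzo and Wigderson [17].

The learner errs in both directions, and each round multiplies its errors. Before learning, we therefore apply two smoothing steps.

1. We flag a dense restriction if one of many random *sub*restrictions is flagged. By hypercontractivity, a set of missed restrictions of measure $\Delta$ shrinks to measure about $\Delta^{1+c}$.
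2. We flag a sparse restriction if almost all of its random *extensions* are flagged. Given a solution drawn from a Santha–Vazirani source, two such extensions can be made independent. This squares the probability of wrongly flagging a restriction of that solution.

Each step costs only a polynomial factor in the other kind of error. Once both errors are below suitable inverse polynomials, they stay there. The second step is an implicit form of the sunflower plucking in Razborov's approximation method [23], in the robust form due to Rossman [25].

#### 1.3.2 Overview of the negative results, Theorems 21 and 22

Following Ishai, Sahai and Wagner [18], Juba hides a witness from the examples by replacing each of its bits with a parity. A long parity is not a sparse polynomial over $\mathbb Q$. We replace it by a linear form with integer coefficients, whose Boolean shares have a bias gap and hide its value from a random mask. Substituting linear forms is essentially free in cutting planes, and in PCR its cost depends only on the degree. We apply this to queries asserting that an LWE instance has a solution. A random instance has a short dual vector, which yields a refutation.

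## 2 Our setting: background and tools

### 2.1 PAC-Semantics and partial examples

A formula is *$\epsilon$-valid* under $D$ if $D$ satisfies it with probability at least $\epsilon$ [28]. A *restriction*, or partial example, is an element of $\Omega=\{0,1,*\}^n$. A masking process $M$ replaces some coordinates of $x\sim D$ by $*$, giving a distribution $M(D)$ on $\Omega$. We call $M$ *oblivious* if the set of replaced coordinates is independent of $x$. The process $M_\mu$ reveals each coordinate independently with probability $\mu$.

**Definition 5 (PAC-automatizability [20])** *An algorithm PAC-automatizes a proof system if, given $\varphi,N,\epsilon,\gamma,\delta$ and samples from $M(D)$, with probability at least $1-\delta$ it outputs*

- Consistent, *when $\varphi$ is $(\epsilon+\gamma)$-valid;*
- Refuted, *when $\varphi$ has a refutation of size at most $N$ using additional premises that all simplify to true under $\rho\sim M(D)$ with probability at least $1-\epsilon+\gamma$.*

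**Definition 6 (Classes of distributions)** *$D$ is* $\beta$-balanced *if it has full support and $\Pr[x_i=b\mid (x_j)_{j\ne i}]\ge\beta$ always holds. It is a* $\beta$-SV source *[26] if $\Pr[x_i=b\mid x_1,\dots,x_{i-1}]\ge\beta$ always holds. It has a* width-$w$ $(\beta,1)$ bias gap *[20] if, conditioned on any possible values of at most $w$ variables, every variable either is constant or takes each value with probability at least $\beta$.*

Conditioning a $\beta$-balanced distribution on some coordinates leaves a $\beta$-SV source on the rest.

### 2.2 Random restrictions

**Definition 7 (Thinning)** *Under $\pi_p$, the coordinates of a restriction are independently $0$, $1$ or $*$ with probabilities $p$, $p$ and $1-2p$. A* thinning *of a restriction keeps each assigned coordinate independently with probability $p$ and erases it otherwise. The* standard pair *$(\tau,\sigma)$ consists of $\tau\sim\pi_p$ and a thinning $\sigma$ of $\tau$. Thus $\sigma\sim\pi_{p^2}$.*

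We write $\sigma^{i\to b}$ for $\sigma$ with coordinate $i$ overwritten by $b$. For a clause $C$, we let $t_C(\sigma)=1$ if $\sigma$ sets every literal of $C$ to false, and $t_C(\sigma)=0$ otherwise. We use two standard results.

**Theorem 8 (Ahlswede and Gács [1])** *Let $(U,V)$ be finite-valued random variables whose joint support is connected as a bipartite graph. There is $c\in(0,1]$ such that, for any number $n$ of independent copies and every set $B$,*
$$\mathbb E\big[\Pr[V^n\in B\mid U^n]^2\big]\le \Pr[V^n\in B]^{1+c}.$$

This applies to the standard pair, since $\sigma_i=*$ is compatible with every value of $\tau_i$.

**Theorem 9 (Goldreich and Levin [12]; Kushilevitz and Mansour [22])** *Given query access to $u:\{0,1\}^{n'}\to[-1,1]$, one can find with probability $1-\delta$, in time $\mathrm{poly}(n',1/\eta,\log\frac1\delta)$, a list containing every parity character $\chi$ with $|\mathbb E[u\chi]|\ge\eta$.*

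### 2.3 Propositional proof systems

*Resolution* derives $A\vee A'$ from $A\vee x_i$ and $A'\vee\neg x_i$. We may assume that no clause contains a variable and its negation. The *width* of a refutation is the largest number of literals in a clause that it uses. *$k$-DNF resolution*, or $\mathrm{Res}(k)$, is the extension whose lines are $k$-DNFs. Restricting a refutation in these systems gives a refutation of the restricted formula that is no larger.

A decision tree *strongly represents* a DNF if each of its paths either satisfies a term or falsifies all terms.

**Theorem 10 (Segerlind, Buss and Impagliazzo [27])** *Fix $k$ and $\alpha\in(0,1]$. Let $\omega$ be a random restriction such that, for every $s$, each $k$-DNF whose terms cannot all be hit by fewer than $s$ variables is set to true with probability at least $1-2^{-\alpha s}$. Then for every $k$-DNF $F$, except with probability $O(2^{-\alpha' h})$, $F|_\omega$ is strongly represented by a tree of height $h$. Here $\alpha'>0$ and the implied constant depend only on $k$ and $\alpha$.*

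*Moreover, if every line of a $\mathrm{Res}(k)$ refutation of a CNF is strongly represented by a tree of height $h$, then the CNF has a resolution refutation of width $O(kh)$.*

*Polynomial calculus* derives polynomial equations by linear combination and by multiplication by a variable. PCR [2] adds a variable for each negated literal. Size is the number of monomials, and the field is $\mathbb Q$ unless stated otherwise. *Cutting planes* derives integer linear inequalities by nonnegative combination and by *division*, which infers $\sum a_ix_i\ge\lceil b/q\rceil$ from $\sum qa_ix_i\ge b$. Its size is the length of the proof in bits.

## 3 Automatizability of resolution in polynomial time

Until Section 3.4, fix a constant $p=2^{-\ell}\le\beta/2$, and let $c$ be the constant of Theorem 8 for the standard pair. Expectations of functions on $\Omega$ are over $\sigma\sim\pi_{p^2}$ unless indicated otherwise.

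### 3.1 Restrictions of a Santha–Vazirani source

The algorithm samples the standard pair on its own. The analysis views these samples as restrictions of a draw from the unknown source.

**Lemma 11** *Let $D$ be a $\beta$-SV source. There are jointly distributed $x\sim D$ and restrictions $\tau_1,\tau_2,\sigma$ consistent with $x$, such that:*

1. *$\tau_1$ and $\tau_2$ have law $\pi_p$, and are independent and identically distributed given $x$;*
2. *for each $j\in\{1,2\}$, given $(x,\tau_j)$, the restriction $\sigma$ is a thinning of $\tau_j$;*
3. *given $x$, the coordinates of $\sigma$ are assigned independently, each with probability at least $p^2$.*

**Proof:** Draw $x\sim D$, and put $a_i=p/\Pr_D[x_i\mid x_1,\dots,x_{i-1}]$. Then $p\le a_i\le 1/2$. Form $\tau_1$ and $\tau_2$ independently, each revealing every $x_i$ independently with probability $a_i$. If both reveal $x_i$, reveal it in $\sigma$ with probability $p/a_i$. Otherwise put $\sigma_i=*$.

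Given the first $i-1$ coordinates of $x$ and of $\tau_j$, coordinate $i$ of $\tau_j$ equals $b$ with probability
$$\Pr_D[x_i=b\mid x_1,\dots,x_{i-1}]\cdot\frac{p}{\Pr_D[x_i=b\mid x_1,\dots,x_{i-1}]}=p .$$
This proves item 1. A coordinate assigned in $\tau_j$ is kept in $\sigma$ with probability $a_i\cdot p/a_i=p$, independently of the others, which proves item 2. Given $x$, coordinate $i$ is assigned in $\sigma$ with probability $pa_i\ge p^2$, which proves item 3. ■

### 3.2 Learning the flagged restrictions

The next lemma is a form of the reliable DNF learner of Kalai, Kanade and Mansour [21]. The proof matches Fourier coefficients as in Feldman [11], with one additional calibration test as in Gopalan et al. [14]. We give it in full because we need these particular guarantees.

**Lemma 12** *Suppose we are given a circuit $h:\Omega\to\{0,1\}$ and inverse powers of two $\xi\ge\eta$. Suppose also that for some $G:\Omega\to[0,1]$ we have a randomized circuit that outputs $1$ on input $\sigma$ with probability $G(\sigma)$. In time polynomial in the sizes of the circuits, $n$, $1/\eta$ and $\log\frac1\delta$, we can find with probability $1-\delta$ a circuit $h':\Omega\to\{0,1\}$ of size $|h|+\mathrm{poly}(n,1/\eta)$ such that $h'\ge h$,*
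$$\mathbb E[(h'-h)(1-G)]\le \xi\,\mathbb E[h'-h]+\eta, \tag{1}$$
*and, for every clause $C$,*
$$\mathbb E[t_C(1-h')]\le \big(\mathbb E[t_C(1-G)]+\eta\big)/\xi. \tag{2}$$

**Proof:** Generate each coordinate of $\sigma\sim\pi_{p^2}$ from a block of $2\ell$ uniform bits. The all-zero block means $0$, the all-one block means $1$, and any other block means $*$. For a parity character $\chi$ on these bits, put $\bar\chi(\sigma)=\mathbb E[\chi\mid\sigma]$. This lies in $[-1,1]$ and is a product of $n$ easily computed factors. Any function of $\sigma$ has the same correlation with $\chi$ as with $\bar\chi$.

We maintain $g:\Omega\to[0,1]$, initially $0$, and put $h'=h\vee[g\ge1-\xi]$. The current *tests* are the functions $\pm\bar\chi$ and the function $h-h'$.

We can either find a test $\psi$ with $\mathbb E[(G-g)\psi]>\eta/2$, or conclude that all tests have correlation at most $\eta$ with $G-g$. To do so, average polynomially many runs of the randomized circuit and fix the coins at random. By Hoeffding's inequality and a union bound over $\Omega$, this gives with high probability a function $\tilde G$ that is within $\eta/8$ of $G$ everywhere. Apply Theorem 9 to $\tilde G-g$ with threshold $\eta/2$. Estimate to within $\eta/8$ the correlation of $\tilde G-g$ with $h-h'$ and with $\pm\bar\chi$ for each listed $\chi$. Return any test whose estimate exceeds $3\eta/4$.

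Whenever a test $\psi$ is returned, replace $g$ by $g+\eta\psi/2$, truncated to $[0,1]$. Truncation only moves the function closer to $G$, so $\mathbb E[(G-g)^2]$ falls by at least $\eta^2/2-\eta^2/4$. Hence there are at most $4/\eta^2$ updates. To evaluate the final $h'$ at $\sigma$, we evaluate $h(\sigma)$ once and replay the updates, using rationals with common denominator $(2/\eta)(4^\ell-2)^n$. This gives the size bound.

At the end, the test $h-h'$ gives $\mathbb E[(h'-h)(g-G)]\le\eta$. Since $1-g\le\xi$ wherever $h'-h=1$, inequality (1) follows.

As a function of the underlying bits, $t_C$ is the indicator of a subcube. The absolute values of its Fourier coefficients therefore sum to $1$, and $\mathbb E[t_C(G-g)]\le\eta$. Since $1-g>\xi$ wherever $h'=0$, inequality (2) follows. ■

### 3.3 Detecting narrow refutations

Fix a CNF $\varphi$, a width $d$ and $\epsilon>0$. Let $K=\lceil18/c\rceil$. Let $Z$ be the least power of two that is at least each of $n$, $1/\epsilon$, $p^{-d}$ and a constant $Z_0$. We choose $Z_0$ so that every $Z\ge Z_0$ satisfies $Z\ge2/p^2\ge32$ and $e^{-Z}\le Z^{-K-13}$. Put
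$$r=2Z^2,\qquad \xi=Z^{-12},\qquad \Delta=Z^{-K},\qquad \kappa=\Delta/Z,\qquad \eta=\kappa\xi/2 .$$

For $h:\Omega\to\{0,1\}$, let $f_h(\sigma)=1$ if $\sigma$ falsifies a clause of $\varphi$, or if $h(\sigma^{i\to0})=h(\sigma^{i\to1})=1$ for some $i$. Otherwise let $f_h(\sigma)=0$. With respect to the standard pair, define
$$F_h(\tau)=1-\big(1-\mathbb E[f_h(\sigma)\mid\tau]\big)^r,\qquad G_h(\sigma)=\mathbb E[F_h(\tau)\mid\sigma].$$
All three functions are nondecreasing in $h$. To toss a coin of bias $G_h(\sigma)$, we draw $\tau$ given $\sigma$ and take the OR of $f_h$ on $r$ independent thinnings of $\tau$.

> **Algorithm 1: Narrow$(\varphi,d,\epsilon)$**
>
> 1. Let $h_0\equiv0$.
> 2. For $j=0,1,2,\dots$:
>    - Obtain $h_{j+1}$ by applying Lemma 12 to $h_j$ and $G_{h_j}$.
>    - Estimate $\mathbb E[h_{j+1}-h_j]$ to within $\kappa/4$. If the estimate is at most $3\kappa/4$, put $J=j$ and leave the loop.
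> 3. Estimate $\mathbb E[1-h_J]$ to within $\epsilon/8$. Output *Refuted* if the estimate is below $\epsilon/4$, and *Consistent* otherwise.

In the next two lemmas we assume that every estimate and every call to Lemma 12 succeeds, and we regard the resulting circuits as fixed. Each round before the last raises $\mathbb E[h_j]$ by at least $\kappa/2$. Hence
$$J\le2/\kappa\qquad\text{and}\qquad \mathbb E[h_{J+1}-h_J]\le\kappa. \tag{3}$$
We abbreviate $f_{h_j},F_{h_j},G_{h_j}$ to $f_j,F_j,G_j$.

**Lemma 13 (Soundness)** *If some $\beta$-SV source satisfies $\varphi$ with probability at least $\epsilon$, then $\mathbb E[1-h_J]\ge\epsilon/2$.*

**Proof:** Take the coupling of Lemma 11, and let $\theta=Z^{-9}$. Define
$$u_j(x)=\mathbb E[h_j(\sigma)\mid x],\qquad e(x)=\sum_{j<J}\mathbb E\big[(h_{j+1}-h_j)(\sigma)\,(1-F_j(\tau_1))\;\big|\;x\big].$$
Since $(\tau_1,\sigma)$ is a standard pair, (1) and (3) give
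$$\mathbb E[e(x)]=\sum_{j<J}\mathbb E[(h_{j+1}-h_j)(1-G_j)]\le\xi+J\eta\le2\xi .$$
Call $x$ *good* if it satisfies $\varphi$ and $e(x)\le\theta/4$. As $e\ge0$, Markov's inequality shows that $x$ is good with probability at least $\epsilon-8Z^{-3}\ge3\epsilon/4$.

We show by induction that $u_j(x)\le\theta$ for all good $x$ and all $j\le J$. This holds for $j=0$. Suppose it holds for some $j<J$. A restriction consistent with $x$ falsifies no clause of $\varphi$, so $f_j(\sigma)=1$ implies $h_j(\sigma^{i\to x_i})=1$ for some $i$. By item 3 of Lemma 11,
$$\mathbb E[h_j(\sigma^{i\to x_i})\mid x]=\mathbb E[h_j(\sigma)\mid x,\ \sigma_i\ne *]\le\theta/p^2 .$$
By item 2 and a union bound over the $n$ variables and the $r$ thinnings,
$$\mathbb E[F_j(\tau_1)\mid x]\le rn\theta/p^2\le Z^4\theta=Z^{-5}. \tag{4}$$

For $a,b\in[0,1]$ we have $1\le ab+(1-a)+(1-b)$. Therefore
$$h_{j+1}(\sigma)\le F_j(\tau_1)F_j(\tau_2)+h_{j+1}(\sigma)(1-F_j(\tau_1))+h_{j+1}(\sigma)(1-F_j(\tau_2)).$$
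Take expectations given $x$. By item 1 and (4), the first term contributes at most $Z^{-10}$. For the other two, write $h_{j+1}=\sum_{i\le j}(h_{i+1}-h_i)$ and use $1-F_j\le1-F_i$ for $i\le j$. Each then contributes at most $e(x)$. So $u_{j+1}(x)\le Z^{-10}+\theta/2\le\theta$, completing the induction.

It follows that $\mathbb E[1-h_J]\ge(3\epsilon/4)(1-\theta)\ge\epsilon/2$. ■

**Lemma 14 (Completeness)** *If a clause $C$ has a resolution derivation of width at most $d$ from $\varphi$, then $\mathbb E[t_C(1-h_J)]\le\Delta$.*

**Proof:** We use induction along the derivation. Let $B=\{\sigma:t_C(\sigma)=1,\ f_J(\sigma)=0\}$. We first claim that $\Pr[B]\le Z\Delta$.

If $C$ is a clause of $\varphi$, then $B$ is empty. Otherwise $C$ is the resolvent of earlier clauses $C_0=A\vee x_i$ and $C_1=A'\vee\neg x_i$. If $\sigma\in B$, then $\sigma^{i\to b}$ falsifies $C_b$ for both values of $b$, and $h_J(\sigma^{i\to b})=0$ for at least one. Now $\sigma^{i\to b}$ is distributed as $\sigma$ conditioned on $\sigma_i=b$, an event of probability $p^2$. The induction hypothesis thus gives $\Pr[B]\le2\Delta/p^2\le Z\Delta$.

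Next, let $\tau$ falsify $C$. A thinning of $\tau$ still falsifies $C$ with probability at least $p^d\ge1/Z$, so
$$\mathbb E[f_J(\sigma)\mid\tau]\ge1/Z-\Pr[\sigma\in B\mid\tau].$$
If $\Pr[\sigma\in B\mid\tau]\le1/(2Z)$, then $1-F_J(\tau)\le e^{-r/(2Z)}=e^{-Z}$. By Markov's inequality and Theorem 8, the remaining $\tau$ have total probability at most $4Z^2(Z\Delta)^{1+c}\le Z^5\Delta^{1+c}$. Since $t_C(\sigma)\le t_C(\tau)$,
$$\mathbb E[t_C(1-G_J)]=\mathbb E[t_C(\sigma)(1-F_J(\tau))]\le\mathbb E[t_C(\tau)(1-F_J(\tau))]\le e^{-Z}+Z^5\Delta^{1+c}.$$

Finally, (3) and (2) give
$$\mathbb E[t_C(1-h_J)]\le\kappa+\mathbb E[t_C(1-h_{J+1})]\le\kappa+Z^{12}e^{-Z}+Z^{17}\Delta^{1+c}+\eta/\xi .$$
Each of the four terms is at most $\kappa$; for the third, we use $\Delta^c\le Z^{-18}$. The sum is at most $4\kappa\le\Delta$. ■

**Theorem 15** *For every $\beta>0$ there is a randomized algorithm that, given a CNF $\varphi$ and $d,\epsilon,\delta$, runs in time $2^{O(d)}\mathrm{poly}(|\varphi|,1/\epsilon,\log\frac1\delta)$ and with probability $1-\delta$ outputs*

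- Refuted, *if $\varphi$ has a resolution refutation of width at most $d$;*
- Consistent, *if some $\beta$-SV source satisfies $\varphi$ with probability at least $\epsilon$.*

**Proof:** Run Algorithm 1 for at most $2/\kappa+1$ rounds, cutting off any subroutine that exceeds its time bound. Choose the failure probabilities of the subroutines to sum to at most $\delta$. The circuits grow by an additive $\mathrm{poly}(Z)$ per round, so the total time is $\mathrm{poly}(Z,|\varphi|,\log\frac1\delta)$.

In the first case, Lemma 14 applied to the empty clause gives $\mathbb E[1-h_J]\le\Delta\le\epsilon/16$. In the second, Lemma 13 gives $\mathbb E[1-h_J]\ge\epsilon/2$. Step 3 distinguishes these. ■

### 3.4 From short refutations to narrow ones

**Theorem 16** *Fix $\beta>0$ and $k\ge1$. There is an algorithm that PAC-automatizes $\mathrm{Res}(k)$ on CNF queries, for every $\beta$-balanced distribution and every oblivious masking process. It uses $O(\gamma^{-2}\log\frac1\delta)$ examples and runs in time $\mathrm{poly}(N,1/\gamma,\log\frac1\delta)$.*

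**Proof:** Put $p_0=\beta/2$. A *trial* draws an example $\rho$, and then draws its own restriction $\omega\sim\pi_{p_0}$ on the variables that $\rho$ hides. It runs Theorem 15 for $(\beta/2)$-SV sources on $\varphi|_\rho|_\omega$, with $\gamma/4$ in place of $\epsilon$, failure probability $\gamma/8$, and a width $d=O(\log(N/\gamma))$ chosen below. We make $O(\gamma^{-2}\log\frac1\delta)$ trials and output *Refuted* if more than a $1-\epsilon$ fraction of them do. The running time is as claimed.

*The refutable case.* With probability at least $1-\epsilon+\gamma$, the example $\rho$ satisfies all the premises. Then $\varphi|_\rho$ has a $\mathrm{Res}(k)$ refutation of size at most $N$.

A $k$-DNF whose terms cannot be hit by fewer than $s$ variables has at least $s/k$ terms on disjoint variables. So $\omega$ fails to satisfy it with probability at most $\exp(-p_0^ks/k)$, and Theorem 10 applies with $\alpha=p_0^k/k$. By a union bound over the lines, we can choose $d=O(\log(N/\gamma))$ so that $\varphi|_\rho|_\omega$ has a resolution refutation of width $d$ except with probability $\gamma/4$. (For resolution itself, this just says that $\omega$ satisfies all the wide clauses.) A trial therefore outputs *Refuted* with probability at least $1-\epsilon+\gamma/2$.

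*The valid case.* The mask is oblivious, so given $\rho$, the hidden variables form a $\beta$-SV source $D_\rho$. Generate them in order, as follows. If $\omega$ assigns $x_i$, use that value. Otherwise let $x_i=b$ with probability
$$\frac{\Pr_{D_\rho}[x_i=b\mid\text{earlier variables}]-p_0}{1-2p_0}\ \ge\ \beta/2 .$$
Since $\omega_i$ is independent of the earlier variables, the result has law $D_\rho$. Given $\omega$ as well, the unassigned variables form a $(\beta/2)$-SV source.

Let $V$ be the probability that this source satisfies $\varphi|_\rho|_\omega$. Then $\mathbb E[V]\ge\epsilon+\gamma$, so $V\ge\gamma/4$ with probability at least $\epsilon+3\gamma/4$. A trial therefore outputs *Refuted* with probability at most $1-\epsilon-\gamma/2$.

Hoeffding's inequality completes the proof. ■

## 4 Cryptographic non-automatizability

### 4.1 The learning with errors assumption

Let $m$ be large, and let $q$ be a prime in $[m^4,2m^4]$. An *LWE instance* [24] is a pair $(A,b)$ with $b=As+e$. Here $A\in\mathbb Z_q^{4m\times m}$ and $s\in\mathbb Z_q^m$ are uniform, and $e$ has independent discrete Gaussian entries of standard deviation $\sqrt m$. We use only that $\|e\|_\infty\le m$ with probability $1-o(1)$.

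**Assumption 17** *No randomized algorithm running in time $2^{o(m)}$ distinguishes LWE instances from uniform pairs $(A,b)$ with constant advantage.*

The standard attacks take time $2^{\Theta(m)}$ for such parameters [16].

As is usual for lattice problems [15], a short dual vector certifies that there is no solution. Let $\Lambda=\lceil q^{1/3}\rceil$. A *dual witness* for $(A,b)$ is a vector $\lambda\in\{0,\dots,\Lambda-1\}^{4m}$ with $\lambda A\equiv0$ and $\lambda b\equiv(q-1)/2\pmod q$. For large $m$,
$$m\|\lambda\|_1\le4m^2\Lambda<q/4. \tag{5}$$

**Lemma 18** *A uniform pair $(A,b)$ has a dual witness with probability $1-o(1)$.*

**Proof:** There are $\Lambda^{4m-1}$ candidates with $\lambda_1=1$, and any two are linearly independent modulo $q$. The vectors $\lambda(A\mid b)$ are therefore pairwise independent and uniform in $\mathbb Z_q^{m+1}$. By Chebyshev's inequality, they all miss the required value with probability at most $q^{m+1}/\Lambda^{4m-1}=o(1)$. ■

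### 4.2 Hiding a bit in a linear form

Linear secret sharing over the integers is well studied [10]. We need a version whose shares are single bits with a bias gap. Fix constants $\mu\in(0,1)$ and $\beta<1/2$.

**Lemma 19** *For large $m$, there are efficiently samplable distributions $E_0,E_1$ on $O(m^3)$ bits, and an affine form $L$ with $O(m)$-bit integer coefficients, such that:*

1. *$L=a$ on the support of $E_a$;*
2. *each $E_a$ has a width-$(m-2)$ $(\beta,1)$ bias gap;*
3. *$M_\mu(E_0)$ and $M_\mu(E_1)$ have statistical distance at most $m\mu^m+2^{-m}$.*

**Proof:** The bits form an $m\times m$ array $y$, with rows numbered $0,\dots,m-1$, and a string $z$ of length $2m^3$. Let $\Sigma(y)=\sum_{j,i}2^jy_{j,i}$. To sample $E_a$, choose $y$ uniformly subject to $\Sigma(y)\equiv a\pmod{2^m}$. Put $v=(\Sigma(y)-a)/2^m$, so that $0\le v<m$, and choose $z$ uniformly of Hamming weight $m^3+v$. Item 1 holds for
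$$L(y,z)=\Sigma(y)-2^m\Big(\sum_iz_i-m^3\Big).$$

Choose any one position in each row, and call these positions *pivots*. Every setting of the other bits of $y$ extends in exactly one way to a solution of the congruence. So the non-pivot bits are uniform, and $y$ is easy to sample.

For item 2, take any $w<m$ positions. The pivots can be chosen to avoid them, so those lying in $y$ are uniform. Given $y$ and fewer than $m$ bits of $z$, a further bit of $z$ takes each value with probability $\frac12(1\pm O(m^{-2}))$. Thus each pattern on the $w$ positions has probability $2^{-w}(1\pm O(1/m))$. Conditioning on at most $m-2$ bits therefore leaves every other bit with bias $\frac12\pm O(1/m)$.

For item 3, the mask hides a position in every row except with probability $m\mu^m$. Fix such a mask and choose hidden pivots. Couple $E_0$ and $E_1$ so that their non-pivot bits agree, and let $\Sigma'$ be the contribution of those bits to $\Sigma$. Under $E_a$ we have $v=\lceil(\Sigma'-a)/2^m\rceil$. The two values of $v$ differ only if $\Sigma'\equiv1\pmod{2^m}$. Every row contains a non-pivot bit, so this has probability $2^{-m}$. Otherwise we use the same $z$, and the masked examples coincide. ■

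Over $\mathbb F_2$ we instead use the encoding of [20]: $L$ is the sum of $m$ bits, and $E_a$ is uniform subject to $L=a$. This distribution is *affine*, that is, uniform on an affine subspace of $\mathbb F_2^m$. It also satisfies items 1–3.

For a system of constraints $\Phi$, let $\Phi\circ L$ result from replacing each Boolean variable by $L$ on its own block of new variables. For an assignment $a$ to the variables of $\Phi$, let $D_a$ be the product of the distributions $E_{a_i}$. The blocks are independent, so $D_a$ has a width-$(m-2)$ $(\beta,1)$ bias gap.

**Lemma 20** *Suppose that to each $(A,b)$ we associate a system $\Phi$ such that $\Phi\circ L$ has length at most $N=N(m)$ and is computable in time $2^{o(m)}$. Suppose that*

- *$\Phi$ is satisfiable whenever $b=As+e$ with $\|e\|_\infty\le m$, and*
- *$\Phi\circ L$ has a refutation of size at most $N$ whenever $(A,b)$ has a dual witness.*

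*Under Assumption 17, no algorithm PAC-automatizes the proof system on these queries, for all the distributions $M_\mu(D_a)$, in time $2^{o(m)}$. This holds even for $\epsilon=\frac12$, $\gamma=\frac14$ and $\delta=\frac1{10}$.*

**Proof:** Run the supposed algorithm on $\Phi\circ L$, supplying examples from $M_\mu(D_{\vec0})$. If $(A,b)$ is uniform, then by Lemma 18 the query almost always has a refutation using no premises. The output is then *Refuted* with probability at least $0.9-o(1)$.

If $(A,b)$ is an LWE instance, then $\Phi$ almost always has a solution $a$, and $\Phi\circ L$ is $1$-valid under $D_a$. The algorithm sees $2^{o(m)}$ masked blocks in total. By item 3 of Lemma 19, its view is within distance $o(1)$ of its view under $M_\mu(D_a)$. So the output is *Refuted* with probability at most $0.1+o(1)$. This contradicts Assumption 17. ■

### 4.3 Non-automatizability in PAC-Semantics

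We start with cutting planes, where the encoding is direct.

**Theorem 21** *Under Assumption 17, there is $\alpha>0$ such that for all constants $\mu\in(0,1)$ and $\beta<1/2$, cutting planes is not PAC-automatizable in time $2^{N^\alpha}$ under $M_\mu$ for distributions with a width-$N^\alpha$ $(\beta,1)$ bias gap. This holds even for refutations that use division only twice.*

**Proof:** Regard the entries of $A$ and $b$ as integers in $[0,q)$. Let $\Phi$ consist of the inequalities
$$-m\le b_i-A_is+qk_i\le m\qquad(1\le i\le4m).$$
The integers $s_j$ and $k_i+1$ are written in binary, with $O(\log m)$ Boolean variables each. If $b\equiv As+e$ with $\|e\|_\infty\le m$, then $\Phi$ is satisfiable.

Suppose that $\lambda$ is a dual witness. In $\Phi\circ L$, add the lower bounds with multipliers $\lambda_i$, and likewise the upper bounds. This gives
$$-m\|\lambda\|_1\le\frac{q-1}2+qY\le m\|\lambda\|_1 ,$$
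where $Y$ is an affine form with integer coefficients. By (5), dividing by $q$ yields $Y\ge0$ and $Y\le-1$, which sum to a contradiction.

The query and the refutation have size $N=\mathrm{poly}(m)$. Apply Lemma 20, choosing $\alpha$ so that $N^\alpha=o(m)$. ■

**Theorem 22** *Fix $\mu\in(0,1)$ and $\beta<1/2$. Under Assumption 17, PCR is not PAC-automatizable in time $N^{o(\log N/(\log\log N)^2)}$ under $M_\mu$ for distributions with a width-$(\log N)^{3/2}$ $(\beta,1)$ bias gap. Over $\mathbb F_2$, the same holds for affine distributions.*

For constant $\gamma$ and $\delta$, the algorithm of [20] needs a bias gap only of width $O(\log N)$. These distributions are therefore within its scope.

**Proof:** Write the LWE equations as $Hv=b$, where $H=(A\mid I)$ and $v=(s,e)\in\mathbb Z_q^{5m}$. Partition the coordinates into $w=O(\sqrt m)$ blocks of size $O(\sqrt m)$.

*The query.* For each block $P$ and each $u\in\mathbb Z_q^P$, introduce a *register* $X_{P,u}$ with values in $\mathbb Z_q$. Its intended value is $\langle u,v_P\rangle$. Impose the following constraints, with arithmetic modulo $q$.

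1. $X_{P,u}+X_{P,u'}=X_{P,u+u'}$, for all $P,u,u'$.
2. $\sum_PX_{P,(H_i)_P}=b_i$, for each row $H_i$ of $H$.
3. If $u$ vanishes on the coordinates of $s$ and has entries in $\{0,\dots,\Lambda-1\}$, then $X_{P,u}$ is congruent to an integer of absolute value at most $m\|u\|_1$.

The intended values satisfy these when $Hv=b$ and $\|e\|_\infty\le m$.

Give each register $X$ Boolean variables $x_{X,a}$ for $a\in\mathbb Z_q$. The *encoding* of a constraint consists of one equation $\prod_Xx_{X,a_X}=0$ for each violating assignment $(a_X)$ to its registers. Let $\Phi$ consist of the encodings of constraints 1–3, together with the equations $\sum_ax_{X,a}-1=0$. It has length $q^{O(\sqrt m)}$.

*Local inferences.* Suppose that a constraint is implied by some constraints whose encodings we have derived. Suppose also that all of these together involve a set $W$ of at most $3w$ registers. Then we can derive its encoding in size $q^{O(w)}$, using multilinear polynomials of degree at most $3w$, as follows.

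Take an assignment violating the new constraint. Each of its extensions to $W$ violates an old constraint, so the monomial of that extension is a multiple of a derived monomial. Now remove the extra registers one at a time, using the identity
$$Q=\sum_aQx_{X,a}-Q\Big(\sum_ax_{X,a}-1\Big).$$

*The refutation.* For $u\in\mathbb Z_q^{5m}$ and $a\in\mathbb Z_q$, let $S(u,a)$ be the constraint $\sum_PX_{P,u_P}=a$. Constraint 1 with $u=u'=0$ gives $S(0,0)$ by a local inference. Likewise, $S(u+H_i,a+b_i)$ follows by a local inference from $S(u,a)$, constraint 2 for row $i$, and one instance of constraint 1 per block.

Given a dual witness $\lambda$, we thus reach $S(\lambda H,(q-1)/2)$ in $\|\lambda\|_1$ steps. Now $\lambda H=(0,\lambda)$, so constraint 3 applies to each of its $w$ registers. By (5), their sum cannot be $(q-1)/2$ modulo $q$. One more local inference therefore derives the false constraint on no registers, whose encoding is $1=0$. The refutation has size $q^{O(\sqrt m)}$ and degree at most $3w$, over any field.

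*Substitution.* Replacing the variables by copies of $L$ turns each monomial into at most $O(m^3)^{3w}$ monomials. Multiplication by $L$ is simulated by $O(m^3)$ multiplications and linear combinations. So $\Phi\circ L$ and its refutation have size at most $N=2^{\lceil C\sqrt m\log m\rceil}$, for a constant $C$.

For this $N$ we have $(\log N)^2/(\log\log N)^2=\Theta(m)$. A running time of $N^{o(\log N/(\log\log N)^2)}$ is therefore $2^{o(m)}$. Also $(\log N)^{3/2}\le m-2$ for large $m$. Lemma 20 completes the proof. ■

## 5 Directions for future research

The main question left open is where polynomial time ends. Is resolution PAC-automatizable in polynomial time for noiseless affine distributions, or for all bias gap distributions? Lemma 11 fails once variables can imply one another. Is PCR PAC-automatizable in polynomial time for balanced distributions? Noise destroys the linear encodings behind Theorem 22, but we do not know how to represent a space of polynomials by a learned circuit. Cutting planes remains open for both affine and balanced distributions.

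It would also be interesting to weaken the promise in Theorem 15. Does it suffice that $\varphi$ remain satisfiable, with noticeable probability, after a constant fraction of its variables is set at random? Finally, the degree of our polynomial is large and grows as $\beta$ decreases. We have not tried to optimize it, and we do not know whether an ordinary clause-learning solver has a similar guarantee.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 4(6), 1976.

[2] M. Alekhnovich, E. Ben-Sasson, A. A. Razborov, and A. Wigderson. Space complexity in propositional calculus. *SIAM J. Comput.*, 31(4), 2002.

[3] N. Arteche, G. Carenini, and M. Gray. Quantum automating $\mathsf{TC}^0$-Frege is LWE-hard. In *Proc. CCC*, 2024.

[4] A. Atserias and M. L. Bonet. On the automatizability of resolution and related propositional proof systems. *Inf. Comput.*, 189, 2004.

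[5] A. Atserias, J. K. Fichte, and M. Thurley. Clause-learning algorithms with many restarts and bounded-width resolution. *JAIR*, 40, 2011.

[6] A. Atserias, M. Lauria, and J. Nordström. Narrow proofs may be maximally long. *ACM Trans. Comput. Log.*, 17(3), 2016.

[7] A. Atserias and M. Müller. Automating resolution is NP-hard. *J. ACM*, 67(5), 2020.

[8] E. Ben-Sasson and A. Wigderson. Short proofs are narrow – resolution made simple. *J. ACM*, 48(2), 2001.

[9] C. Berkholz. On the complexity of finding narrow proofs. In *Proc. FOCS*, 2012.

[10] I. Damgård and R. Thorbek. Linear integer secret sharing and distributed exponentiation. In *Proc. PKC*, 2006.

[11] V. Feldman. Learning DNF expressions from Fourier spectrum. In *Proc. COLT*, 2012.

[12] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *Proc. STOC*, 1989.

[13] V. Guruswami, P. K. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. In *Proc. STOC*, 2022.

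[14] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *Proc. ITCS*, 2023.

[15] J. Håstad. Dual vectors and lower bounds for the nearest lattice point problem. *Combinatorica*, 8(1), 1988.

[16] G. Herold, E. Kirshanova, and A. May. On the asymptotic complexity of solving LWE. *Des. Codes Cryptogr.*, 86, 2018.

[17] R. Impagliazzo and A. Wigderson. Randomness vs. time: derandomization under a uniform assumption. *JCSS*, 63(4), 2001.

[18] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: securing hardware against probing attacks. In *Proc. CRYPTO*, 2003.

[19] B. Juba. Implicit learning of common sense for reasoning. In *Proc. IJCAI*, 2013.

[20] B. Juba. Restricted distribution automatizability in PAC-Semantics. In *Proc. ITCS*, 2015.

[21] A. T. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. In *Proc. COLT*, 2009.

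[22] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 22(6), 1993.

[23] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Dokl.*, 31, 1985.

[24] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

[25] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM J. Comput.*, 43(1), 2014.

[26] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *JCSS*, 33(1), 1986.

[27] N. Segerlind, S. Buss, and R. Impagliazzo. A switching lemma for small restrictions and lower bounds for $k$-DNF resolution. *SIAM J. Comput.*, 33(5), 2004.

[28] L. G. Valiant. Robust logics. *Artificial Intelligence*, 117, 2000.
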